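# The Time–Accuracy Trade-off for Rademacher Averages of Set Centralities

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling algorithm for the $k$ most central nodes of a graph can decide when to stop by bounding an Empirical Rademacher Average (ERA). The bound used by CentRA (Pellegrina, KDD 2023) is, in expectation, within a factor $k$ of the ERA on every sample. We determine how far such a guarantee can be improved.

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm guarantees a factor $k^{1/2-\varepsilon}$. Under the randomized Exponential Time Hypothesis, a factor $k^a$ with $0<a<1/2$ cannot be guaranteed in time $n^{O(k^{1-2a-\varepsilon})}m^{O(1)}$, for $n$ nodes and $m$ samples. Both lower bounds hold for worst-case samples of shortest paths.

We match both exponents. For every integer $\theta\ge1$, our algorithm CoveRA achieves a factor $O(\sqrt{k/\theta}\,\log^2k+\log^3k)$ in time $n^{O(\theta)}m^{O(1)}$. It applies to unions of $k$ sets from any set system.

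## 1 Introduction

Centrality maximization asks for $k$ nodes that together meet as many shortest paths, triangles or other hyper-edges of a graph as possible. On large graphs it is solved on a random sample of hyper-edges, and one must then certify that the sample is representative. HEDGE [9] does this with a union bound over node sets. CentRA [14] uses the ERA, which adapts to the observed data.

The ERA of node sets is defined through an NP-hard maximization. CentRA therefore replaces the union of $k$ nodes by their sum. The resulting bound is fast to compute, and its expectation is at most $k$ times the ERA [14, Lemma 4.2]. The loss matters: a deviation bound that decays as $m^{-1/2}$ and is loose by a factor $\alpha$ asks for $\alpha^2$ times too many samples.

Hardness of the inner maximization does not tell us whether this loss is necessary. That hardness concerns adversarial signs, whereas the ERA averages over random ones. Our goal is to find the best factor achievable in a given time.

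**Our contributions.**

- We prove lower bounds for algorithms that must handle every sample (Section 4.1). Polynomial time cannot give $k^{1/2-\varepsilon}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), a factor $k^a$ requires the exponent of $n$ in the running time to be essentially $k^{1-2a}$. This remains true when $\log n$ is any fixed power of $k$.
- We show that the worst-case factor of CentRA's relaxation is $\Theta(\min\{k,b\})$ for hyper-edges of size at most $b$ (Section 4.2).
- We give an algorithm that matches the lower bounds (Section 4.3). In polynomial time its factor is $O(\sqrt k\log^2k)$, independent of $n$ and $m$. For fixed $0<a<1/2$, it reaches $O(k^a)$ in time $n^{O(k^{1-2a}\log^4k)}m^{O(1)}$. Enumerating small node sets needs the exponent $k^{1-a}$ for the same guarantee.

## 2 Related Work

Rademacher averages were applied to centralities of single nodes in [16, 17]. For explicitly listed families they can be estimated by Monte Carlo [1], and the Gaussian analogue has a deterministic approximation scheme [10]. Branch-and-bound handles structured families [15], but may enumerate them. For node sets, the factor $k$ of [14] is the only published polynomial-time guarantee we know of. Section 3.2 records two other baselines that follow from textbook tools.

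Our reduction uses the conflict graph of Feige et al. [6], randomly sampled repetition as in [2], and the PCP of [11, 18]. Chalermsook, Laekhanukit and Nanongkai [3] used such ingredients to obtain tight time–approximation trade-offs for independent sets and induced matchings. Their work is the closest to our lower bounds, since induced matchings correspond to sets shattered by unions. We add a bound on the Rademacher average of the conflict graph, and a grouping step that separates $n$ from $k$.

The main new idea in our algorithm is Lemma 4.4. The procedure of Lemma 4.5 builds on the standard analysis of least squares over a convex set [4]. Pathak and Zhivotovskiy [13] relate that estimator to Sudakov minoration by information-theoretic arguments, and covers of convex bodies are constructed algorithmically in [5]. The family that we must cover is not convex. Our gradual removal of coordinates is in the spirit of the container method [8].

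## 3 Preliminaries

### 3.1 Set Centralities

Let $V$ be a set of $n$ nodes and let $2\le k\le n$. A *sample* is a list of hyper-edges $h_1,\dots,h_m\subseteq V$, not all empty. For set betweenness, each $h_s$ consists of the internal nodes of a shortest path.

For $S\subseteq V$, let $f_S\in\{0,1\}^m$ indicate the hyper-edges that meet $S$, and write $f_u=f_{\{u\}}$. Define
$$\mathcal F_k=\{f_S:|S|\le k\},\qquad P=\operatorname{conv}\big(\{0\}\cup\{f_u:u\in V\}\big),$$
$$\lambda=\lceil\ln(n+1)\rceil,\qquad L=\lceil\log_2k\rceil+1 .$$
Then $|\mathcal F_k|\le e^{k\lambda}$, $L\ge2$ and $2^{L-1}<2k\le2^L$. Scalar functions act on vectors coordinatewise, and $x_+=\max\{x,0\}$.

### 3.2 Rademacher Averages

For bounded $T\subseteq\mathbb R^m$, $X\subseteq[m]$ and uniform $\sigma\in\{\pm1\}^m$, put
$$R_X(T)=\mathbb E\sup_{x\in T}\sum_{s\in X}\sigma_sx_s,\qquad R(T)=R_{[m]}(T),\qquad R_k=R(\mathcal F_k).$$
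The ERA is $R_k/m$, and $1/2\le R_k\le m$. An *$\alpha$-approximation* is a randomized algorithm that, on every sample, outputs $U$ with $R_k\le U\le\alpha R_k$ with probability at least $2/3$.

We use four standard inequalities.

- **Contraction** [19, Lemma 26.9]. Applying a $C$-Lipschitz function to each coordinate, possibly a different one for each, multiplies $R(T)$ by at most $C$.
- **Massart** [19, Lemma 26.8]. For finite $T$, $R(T)\le\max_{x\in T}\|x\|_2\sqrt{2\ln|T|}$.
- **Khintchine.** $\mathbb E(\sigma_1+\dots+\sigma_r)_+\ge\sqrt{r/8}$.
- **Hypercontractivity** [12, Chapters 9–10]. Let $T_\rho z(\sigma)=\mathbb E_\zeta\, z(\sigma_1\zeta_1,\dots,\sigma_m\zeta_m)$, where the $\zeta_s$ are independent signs of mean $\rho\in[0,1]$. Then $\|T_\rho z\|_q\le\|z\|_{1+\rho^2(q-1)}$ for $q\ge1$.

Multiplied by $m$, the expectation of CentRA's statistic (the AMCERA) is
$$A_k=R\Big(\Big\{\sum_{u\in S}f_u:|S|\le k\Big\}\Big),$$
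and $R_k\le A_k\le kR_k$ by [14].

There are two other simple approximations. For $\theta\le k$, contraction gives $R_\theta\le R_k\le\lceil k/\theta\rceil R_\theta$, so enumeration yields a factor $O(k/\theta)$ in time $n^{O(\theta)}m^{O(1)}$. Also, if the greedy solution meets $c$ hyper-edges, Khintchine and Massart give $\sqrt{c/8}\le R_k\le2\sqrt{ck\lambda}$. This factor, $O(\sqrt{k\log n})$, does not improve with more time, and it is no better than $k$ when $k\le\log n$.

## 4 Tight Bounds for Approximating Rademacher Averages

Section 4.1 states the lower bounds. Section 4.2 relates the ERA to convex relaxations, and Section 4.3 uses them in the matching algorithm. All proofs are in the Appendix.

### 4.1 Lower Bounds

By the sparsification lemma [7], the randomized ETH implies that no bounded-error algorithm decides 3-CNF formulas with $\nu$ clauses in time $2^{o(\nu)}$.

**Theorem 4.1.** *Fix $\varepsilon>0$.*

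1. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no polynomial-time $k^{1/2-\varepsilon}$-approximation.*
2. *Fix $a>0$ with $2a+\varepsilon<1$, and fix $c\ge0$. Under the randomized ETH, there is no $k^a$-approximation running in time $n^{O(k^{1-2a-\varepsilon})}m^{O(1)}$, even on instances with $\log n=k^{c+o(1)}$.*

*Both statements hold for worst-case samples of shortest paths in unweighted undirected graphs.*

In the reduction, a satisfiable formula lets node sets cover many groups of hyper-edges independently of one another. For an unsatisfiable formula, every $f_S$ is close to a member of a much smaller family.

### 4.2 Bounding the Rademacher Average of Relaxations

Fractional node sets are harmless as long as their coordinates are truncated.

**Lemma 4.2.** $R(\{\min(1,kp):p\in P\})\le eR_k$.

This determines the accuracy of CentRA's relaxation.

**Proposition 4.3.** *If all hyper-edges have size at most $b$, then $A_k\le\min\{k,eb\}R_k$. For every $1\le b\le n$, some such sample has $A_k=\min\{k,b\}R_k$.*

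Truncation destroys convexity, so we limit the total amount by which coordinates exceed $1$. Fix an integer $\theta\ge1$ and a trial value $\Gamma\ge1$, and set
$$\beta=\frac1L\min\Big\{1,\frac{\theta\lambda}{\Gamma}\Big\},\qquad D=\frac{72\Gamma}{\beta}=72L\max\Big\{\Gamma,\frac{\Gamma^2}{\theta\lambda}\Big\}.\tag{1}$$
For $W\subseteq[m]$ and $\ell\in\{1,2,4,\dots,2^{L-1}\}$, define the polytope
$$K(W,\ell)=\Big\{x\in\ell P:\ \sum_{s\in W}(x_s-1)_+\le D\Big\}.$$
The allowance $D$ can be much larger than $R_k$, so Lemma 4.2 alone does not control this polytope. Deleting a few coordinates, chosen before the signs are drawn, repairs this.

**Lemma 4.4.** *Let $K=K(W,\ell)$. There is a randomized procedure* `Peel`*, running in time polynomial in its input length and $\log(1/\delta)$, that with probability at least $1-\delta$ does one of the following:*

- *it returns $X\subseteq W$ with $|W\setminus X|\le2D$ and $R_X(K)\le\Gamma$;*
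- *it rejects, and $\Gamma<1400LR_k$.*

### 4.3 CoveRA Algorithm

CoveRA (Covers for Rademacher Averages) builds an explicit set $T$ that contains a vector close to each member of $\mathcal F_k$. It then estimates $R(T)$ by Monte Carlo.

The basic step guesses an unknown point of a polytope. Let $\Psi(x)=(1+x)\ln(1+x)-x$ for $x\ge0$, and define
$$B(x,y)=\Psi(x)-\Psi(y)-\Psi'(y)(x-y),\qquad B_X(x,y)=\sum_{s\in X}B(x_s,y_s).$$

**Lemma 4.5.** *Let $K=K(W,\ell)$ and suppose that $R_X(K)\le\Gamma$. There is a randomized polynomial-time procedure* `Guess`$(K,X)$ *whose output $x\in K$ satisfies, for each fixed $y\in K$,*
$$\Pr\big[B_X(x,y)\le6\Gamma/\beta\big]\ge e^{-4-48\Gamma\beta}.$$

```
Algorithm 1: CoveRA
Input: a sample h_1,...,h_m; integers k ≥ 2 and θ ≥ 1.
 1  for Γ = 1, 2, 4, ... up to 2800·L·m:
 2      set β and D as in (1);  d ← 12·L·D;  T ← ∅
 3      repeat ⌈(kλ + 3Γ)·exp(4L + 48θλ)⌉ times:
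 4          W ← [m]
 5          for ℓ = 1, 2, 4, ..., 2^(L−1):
 6              K ← K(W,ℓ);  X ← Peel(K,W)
 7              if Peel rejects, move on to the next Γ
 8              x ← Guess(K,X)
 9              W ← {s ∈ X : x_s ≤ 1/4}
10          find p ∈ P minimizing cost_W(p);  add min(1,kp) to T
11      R̂ ← Monte Carlo estimate of R(T), to within 1/2
12      return R̂ + 1/2 + min{d, sqrt(2·d·k·λ)}
13  return m
```

Line 10 is a linear program, with
$$\operatorname{cost}_W(p)=\sum_{s\notin W}(1-kp_s)_++\sum_{s\in W}kp_s .$$

We call one execution of lines 4–10 a *run*. A run tries to reconstruct an unknown $f_S$, and $W$ holds the hyper-edges that it has not yet declared covered. At level $\ell$ of a successful run, apart from a small total excess, each hyper-edge in $W$ contains at most $k/\ell$ nodes of $S$. This condition is convex. It lets the run estimate these counts, remove the hyper-edges with large counts, and double $\ell$. After $L$ levels, few hyper-edges in $W$ meet $S$ at all.

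**Theorem 4.6.** *For every integer $\theta\ge1$, CoveRA runs in time $n^{O(\theta)}m^{O(1)}$ and is an $O(\sqrt{k/\theta}\,\log^2k+\log^3k)$-approximation. The implied constants are absolute.*

Taking $\theta=1$ matches the exponent in Theorem 4.1(1). Taking $\theta=\lceil k^{1-2a}\log^4k\rceil$ matches the exponent in Theorem 4.1(2).

## 5 Conclusions

The factor $k$ in CentRA's analysis can be lowered to $\tilde O(\sqrt k)$ in polynomial time, and to $\tilde O(\sqrt{k/\theta})$ in time $n^{O(\theta)}m^{O(1)}$ for $\theta\le k$. Under the assumptions of Theorem 4.1, these exponents are optimal on worst-case samples.

CoveRA has large constants in its exponent and is not intended for practical use. Our hard graphs have long shortest paths, and Proposition 4.3 shows that growing path lengths are necessary. It remains open whether the lower bounds hold for shortest paths between uniformly random endpoints, and what the best factor is in terms of $b$ alone.

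## A Appendix

### A.1 Proofs of Section 4.1

We use the following nearly linear PCP with few free bits.

**Theorem A.1** ([11, 18]; see [3, Theorem 4.2]). *For every sufficiently large constant integer $q$, a polynomial-time reduction maps a 3-CNF formula with $\nu$ clauses to a list of constraints of constant arity on $v=\nu^{1+o(1)}$ Boolean variables. Each constraint has at most $2^{2q}$ satisfying local assignments. If the formula is satisfiable, some assignment satisfies at least half of the constraints. Otherwise, no assignment satisfies more than a $2^{1-q^2}$ fraction.*

**Proof of Theorem 4.1.** We will choose a constant $\gamma\in(0,1)$ and integers $k,g$ such that $M=kg$ satisfies $v\le M\le v^{O(1)}$. Apply Theorem A.1 with $2q/(q^2-1)<\gamma$. Throughout, $v$ is large.

*Tests and views.* Let $t=\lceil\log_2M/(q^2-1)\rceil$. Draw $M$ independent *tests*, each the conjunction of $t$ independent uniformly random constraints. A *view* is the index of a test together with a satisfying assignment to the variables of that test. The number of views is
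$$m_0\le M2^{2qt}\le M^{1+\gamma}.$$
Two views *conflict* if they give different values to some variable. Distinct views of one test always conflict. Hence $j$ pairwise non-conflicting views extend to an assignment that satisfies $j$ tests.

If the formula is satisfiable, a fixed good assignment passes each test with probability at least $2^{-t}\ge M^{-\gamma/2}/2$. By Chebyshev's inequality, with probability $1-o(1)$ there is a conflict-free set $I$ of views with $M^{1-\gamma}\le|I|\le M$.

If the formula is unsatisfiable, each assignment passes each test with probability at most $1/M$. The probability that some assignment passes $v$ tests is at most
$$2^v\binom MvM^{-v}\le 2^v/v!=o(1).$$
So with probability $1-o(1)$, every conflict-free set has fewer than $v$ views. In each case, assume that the stated event occurs.

*The sample.* The nodes are all $g$-tuples of views, padded with unused nodes to a total of $M^{2g}$. For each view $s$, form the hyper-edge of all tuples that contain $s$ or a view conflicting with $s$. Put $r=k^2$ copies of it in the sample.

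*Satisfiable case.* Given $\sigma$, select those $s\in I$ whose $r$ signs have positive sum. There are at most $kg$ selected views, so at most $k$ tuples list exactly these views, with repetitions if needed.

Among the hyper-edges of views in $I$, these tuples cover exactly the selected ones. The signs of all other hyper-edges are independent of the selection and contribute zero in expectation. By Khintchine's inequality,
$$R_k\ge|I|\sqrt{r/8}\ge\tfrac13M^{1-\gamma}\sqrt r.\tag{2}$$

*Unsatisfiable case.* Let $Q$ be the set of views that occur in some set of nodes. Let $C(Q)$ be the set of views that conflict with a member of $Q$. The covered views form the disjoint union of $C(Q)$ and $Q\setminus C(Q)$.

The set $C(Q)$ depends only on which (variable, value) pairs occur in $Q$, so it has at most $4^v$ possible values. The set $Q\setminus C(Q)$ is conflict-free, so it has fewer than $v$ elements and at most $(m_0+1)^v$ possible values. Applying Massart's inequality to each part gives
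$$R_k\le\sqrt{2rm_0v\ln4}+\sqrt{2rv^2\ln(m_0+1)}\le4\sqrt{rvM^{1+\gamma}}.\tag{3}$$

*Shortest paths.* Build a layered graph with a source, one layer for each node $u$ above, and a sink. The layer of $u$ contains $u$ and a private node $u^i$ for each $i\in[m]$. Join consecutive layers completely.

Replace $h_i$ by the source–sink path that uses $u$ when $u\in h_i$, and $u^i$ otherwise. This is a shortest path. Each private node lies on at most one sampled path, so $R_k$ does not decrease, and it increases by at most $k=\sqrt r$. Thus (2) still holds, and (3) holds with $5$ in place of $4$.

The graph has $n=M^{\Theta(g)}\ge m$ nodes and is built in time $n^{O(1)}$. The ratio between the two bounds is
$$G=\tfrac1{15}M^{-3\gamma/2}\sqrt{M/v}.$$
Any approximation with factor less than $G$ therefore decides the formula with probability at least $2/3-o(1)$.

*Part 1.* We may assume $\varepsilon\le1/2$. Take $\gamma=\varepsilon/3$, $g=1$ and $k=M=v^{\lceil1/\gamma\rceil}$. Then $G\ge k^{1/2-2\gamma}/15>k^{1/2-\varepsilon}$, and the reduction takes polynomial time.

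*Part 2.* Put $\kappa=1+c-2a-\varepsilon/2$, and take
$$k=\lceil v^{1/\kappa}\rceil,\qquad g=\lceil k^c\rceil,\qquad\gamma=\frac{\varepsilon}{12(1+c)}.$$
Then $M/v\ge k^{2a+\varepsilon/2}$, so $G=\Omega(k^{a+\varepsilon/8})$, which exceeds $k^a$. Also $\log n=\Theta(g\log M)=k^{c+o(1)}$. The assumed algorithm would decide the formula in time
$$\exp\big(O(k^{1-2a-\varepsilon}g\log M)\big)=\exp\big(O(k^{\kappa-\varepsilon/2}\log k)\big)=\exp\big(v^{1-\Omega(1)}\big)=2^{o(\nu)}.$$
This contradicts the randomized ETH. ∎

### A.2 Proofs of Section 4.2

Add a symbol $\bot$ with $f_\bot=0$. Every point of $P$ is then $p(\mu)=\sum_u\mu_uf_u$ for a distribution $\mu$ on $V\cup\{\bot\}$.

**Proof of Lemma 4.2.** Let $S$ be the set of nodes obtained in $k$ independent draws from $\mu$. Then $\mathbb Ef_S=1-(1-p(\mu))^k$. These vectors lie in $\operatorname{conv}\mathcal F_k$, so their Rademacher average is at most $R_k$.

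The scalar function $p\mapsto1-(1-p)^k$ is increasing on $[0,1]$. On $[0,1/k]$ its derivative is at least $k(1-1/k)^{k-1}\ge k/e$. Hence $\min(1,kp)$ is an $e$-Lipschitz function of $1-(1-p)^k$, and contraction applies. ∎

**Proof of Proposition 4.3.** For $|S|\le k$, put $p=\frac1{kb}\sum_{u\in S}f_u\in P$. Every coordinate of $kp$ is at most $1$, so $\sum_{u\in S}f_u=b\min(1,kp)$. Lemma 4.2 gives $A_k\le ebR_k$, and $A_k\le kR_k$ is in [14].

If all hyper-edges equal the same set of size $b$, then $R_k=\mathbb E(\sum_s\sigma_s)_+$ and $A_k=\min\{k,b\}R_k$. ∎

**Proof of Lemma 4.4.** We relax the deletion of coordinates to a choice of weights. Define
$$\Omega=\Big\{w\in[0,1]^W:\sum_{s\in W}(1-w_s)\le D\Big\},\qquad\Phi(w)=\mathbb E\max_{x\in K}\sum_{s\in W}w_s\sigma_sx_s .$$
Steps 1–4 show that
$$\Gamma\ge1400LR_k\quad\Longrightarrow\quad\min_{w\in\Omega}\Phi(w)\le\Gamma/4.\tag{4}$$

*Step 1: regularization.* Let $\eta=\Gamma/(16\lambda)$, and let $\operatorname{Ent}(\mu)\in[0,\lambda]$ be the Shannon entropy. Define
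$$\Phi_\eta(w)=\mathbb E\max_{\mu:\ \ell p(\mu)\in K}\Big[\ell\sum_{s\in W}w_s\sigma_sp_s(\mu)+\eta\operatorname{Ent}(\mu)\Big].$$
The inner problem is strictly concave on a nonempty compact convex set, so its maximizer $\mu(\sigma)$ is unique. Hence $\Phi_\eta$ is differentiable, with partial derivatives $\mathbb E[\sigma_sx_s(\sigma)]$, where $x(\sigma)=\ell p(\mu(\sigma))$.

Fix a minimizer $w$ of $\Phi_\eta$ on $\Omega$, and the corresponding map $x(\cdot)$. Put $a_s=\mathbb E(x_s-1)_+$ and $Y=\{s\in W:a_s\le1\}$. Since $x(\sigma)\in K$, we have $\sum_{s\in W}a_s\le D$. Thus $|W\setminus Y|\le D$, so $\mathbf 1_Y\in\Omega$. First-order optimality of $w$ gives the last inequality in
$$\Phi(w)\le\Phi_\eta(w)\le\sum_{s\in W}w_s\mathbb E[\sigma_sx_s]+\frac\Gamma{16}\le\sum_{s\in Y}\mathbb E[\sigma_sx_s]+\frac\Gamma{16}.\tag{5}$$

*Step 2: stability.* Flipping one sign changes the coefficient of each $\mu_u$ by at most $2\ell$. Let $\mu,\mu'$ be the maximizers before and after the flip. By Pinsker's inequality, entropy is $1$-strongly concave in $\|\cdot\|_1$. Adding the two optimality inequalities gives
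$$\eta\|\mu-\mu'\|_1^2\le2\ell\|\mu-\mu'\|_1.$$
So one flip changes each $x_s$ by at most $2\ell^2/\eta$.

*Step 3: smoothing.* Let $q=12L$, $\rho=1/q$ and $y_s=T_\rho x_s$. The vector $y(\sigma)$ is an average of points of $\ell P$, so it lies in $\ell P$. It inherits the bound of Step 2, and
$$\mathbb E[\sigma_sx_s]=q\,\mathbb E[\sigma_sy_s].\tag{6}$$
Write $y_s=\min(5,y_s)+\tau_s$, where $\tau_s=(y_s-5)_+$. Since $y/(5k)\in P$, Lemma 4.2 and contraction give
$$\sum_{s\in Y}\mathbb E[\sigma_s\min(5,y_s)]\le5eR_k.\tag{7}$$

*Step 4: the overflow.* Fix $s\in Y$ and let $z=(x_s-1)_+\in[0,\ell]$. Put $\omega=\rho^2(q-1)<1/q$, so that $\ell^\omega\le2$. Hypercontractivity and $a_s\le1$ yield
$$\mathbb E(T_\rho z)^q\le(\mathbb Ez^{1+\omega})^{q/(1+\omega)}\le(2a_s)^{q/(1+\omega)}\le2^qa_s.$$
Since $y_s\le1+T_\rho z$, we have $\tau_s\le(T_\rho z-4)_+$. Therefore
$$\Pr[\tau_s>0]\le2^{-q}a_s,\qquad\mathbb E[\sigma_s\tau_s]\le\mathbb E\tau_s\le4^{1-q}\,\mathbb E(T_\rho z)^q\le4\cdot2^{-q}a_s.$$
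For a second bound, let $\sigma'$ be $\sigma$ with sign $s$ flipped. The difference $\tau_s(\sigma)-\tau_s(\sigma')$ is at most $2\ell^2/\eta$ in absolute value, and it is nonzero with probability at most $2\Pr[\tau_s>0]$. Hence
$$\mathbb E[\sigma_s\tau_s]=\tfrac12\mathbb E\big[\sigma_s(\tau_s(\sigma)-\tau_s(\sigma'))\big]\le\frac{2\ell^2}\eta\,2^{-q}a_s.$$
Sum the smaller of the two bounds over $s\in Y$. Using (1), $\theta\ge1$ and $\ell\le2^{L-1}$, we obtain
$$\sum_{s\in Y}\mathbb E[\sigma_s\tau_s]\le2^{-q}D\min\Big\{4,\frac{32\ell^2\lambda}\Gamma\Big\}\le2304\cdot2^{-q}\ell^2L\Gamma\le576\,L\,2^{-10L}\,\Gamma.$$
Together with (5)–(7), this gives
$$\Phi(w)\le60eLR_k+6912\,L^2\,2^{-10L}\,\Gamma+\Gamma/16.$$
The first term is at most $\Gamma/8$ by assumption. The second is at most $\Gamma/16$ because $L\ge2$. This proves (4).

*Step 5: the procedure.* Let $\hat\Phi$ be the empirical version of $\Phi$ on $\operatorname{poly}(m,k,\log(1/\delta))$ independent sign vectors. Each inner maximum lies in $[0,\ell m]$ and is $\ell$-Lipschitz in each $w_s$. By Hoeffding's inequality and a union bound over a grid, with probability at least $1-\delta$ we have $|\hat\Phi-\Phi|\le1/8\le\Gamma/8$ on all of $[0,1]^W$. Assume this event.

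`Peel` finds a minimizer $\hat w$ of $\hat\Phi$ on $\Omega$. After dualizing the inner maxima, this is a single linear program. It rejects if $\hat\Phi(\hat w)>3\Gamma/8$, which by (4) implies $\Gamma<1400LR_k$.

Otherwise $\Phi(\hat w)\le\Gamma/2$, and it returns $X=\{s\in W:\hat w_s\ge1/2\}$. Then $|W\setminus X|\le2D$, and contraction gives $R_X(K)\le2\Phi(\hat w)\le\Gamma$. ∎

### A.3 Proofs of Section 4.3

We need three scalar inequalities, for $x,y\ge0$:
$$(\Psi'(x)-\Psi'(y))^2\le2B(x,y),\tag{8}$$
$$(2y-1)_+\le12B(x,y)\quad\text{if }x\le1/4,\tag{9}$$
$$1\le36B(x,0)\quad\text{if }x>1/4.\tag{10}$$
For (8), write $B(x,y)=\int_y^x(\Psi'(t)-\Psi'(y))\,dt$, and note that $\Psi'(t)=\ln(1+t)$ is increasing and $1$-Lipschitz. For (9), note that $B(x,1/2)\ge0$, and that $\partial_yB=(y-x)/(1+y)\ge1/6$ for $y\ge1/2$. For (10), use $B(x,0)=\Psi(x)\ge\Psi(1/4)>1/36$.

**Proof of Lemma 4.5.** All inner products and norms are over $X$. Let $J=\lceil\log_2m\rceil+1$, $\beta_i=2^{i-J}\beta$ and $x^0=0$. For $i=1,\dots,J$, `Guess` draws uniform signs $\sigma^i$ and computes a point $x^i\in K$ that maximizes
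$$\langle\sigma^i,x\rangle-\beta_iB_X(x,x^{i-1})\tag{11}$$
up to an additive error of $1$. It outputs $x^J$. The objective is concave and separable, so a piecewise-linear approximation reduces each step to a deterministically solvable linear program of polynomial size.

Fix $y\in K$. We first analyze the procedure under a biased law $\mathbb P$ for the signs. Given the past, let the $\sigma^i_s$ be independent with means
$$\beta_i\big(\Psi'(y_s)-\Psi'(x^{i-1}_s)\big).$$
These means lie in $[-1,1]$, since $0\le\Psi'\le L$ on $[0,\ell]$ and $\beta\le1/L$.

Let $\xi$ be $\sigma^i$ minus its conditional mean. Up to a term independent of $x$, the objective (11) equals $\langle\xi,x\rangle-\beta_iB_X(x,y)$. Comparing $x^i$ with $y$ gives
$$\beta_iB_X(x^i,y)\le\max_{x\in K}\langle\xi,x\rangle-\langle\xi,y\rangle+1.$$
Let $\tilde\sigma$ be a conditionally independent copy of $\sigma^i$. By Jensen's inequality, replacing $\xi$ by $\sigma^i-\tilde\sigma$ cannot decrease the expected maximum. This difference has independent symmetric coordinates bounded by $2$, so contraction bounds the expected maximum by $2R_X(K)$. Since $\mathbb E\langle\xi,y\rangle=0$ and $\Gamma\ge1$,
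$$\mathbb E_{\mathbb P}B_X(x^i,y)\le3\Gamma/\beta_i.\tag{12}$$
By Markov's inequality, the event $E=\{B_X(x^J,y)\le6\Gamma/\beta\}$ has $\mathbb P(E)\ge1/2$.

Now let $\mathbb Q$ be the uniform law. A sign of mean $a$ has Kullback–Leibler divergence at most $a^2$ from a uniform sign. In the chain rule for $\mathrm{KL}(\mathbb P\|\mathbb Q)$, the first step therefore contributes at most $\beta_1^2mL^2\le1$. By (8) and (12), step $i\ge2$ contributes at most
$$\beta_i^2\,\mathbb E_{\mathbb P}\|\Psi'(y)-\Psi'(x^{i-1})\|_2^2\le\frac{6\Gamma\beta_i^2}{\beta_{i-1}}=12\Gamma\beta_i.$$
So $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1+24\Gamma\beta$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2.$$
Hence $\mathbb Q(E)\ge\frac14e^{-2-48\Gamma\beta}\ge e^{-4-48\Gamma\beta}$. ∎

**Proof of Theorem 4.6.** Since $k\le n$, the algorithm makes $n^{O(\theta)}m^{O(1)}$ calls to polynomial-time procedures. Choose $\delta$ so that all calls to `Peel` are correct with total probability at least $9/10$. In the analysis, replace any incorrect answer by a correct one. This changes the execution with probability at most $1/10$.

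*One run.* Fix $\Gamma$ and a set $S$ with $|S|\le k$. Put $p^*=\frac1k\sum_{u\in S}f_u\in P$, so that $f_S=\min(1,kp^*)$. Consider the invariant
$$\ell p^*\in K(W,\ell).$$
It holds at $\ell=1$, because all coordinates of $p^*$ are at most $1$.

Suppose that it holds at level $\ell$ and that `Peel` does not reject. Apply Lemma 4.5 with $y=\ell p^*$, noting that $\Gamma\beta\le\theta\lambda/L$. With conditional probability at least $e^{-4-48\theta\lambda/L}$, we get $B_X(x,y)\le D/12$. This has two consequences.

- By (9), the updated set $W$ satisfies $\sum_{s\in W}(2\ell p^*_s-1)_+\le D$. This is the invariant for $2\ell$.
- At most $5D$ indices with $p^*_s=0$ leave $W$. Indeed, `Peel` removes at most $2D$ indices, and by (10), line 9 removes at most $3D$ further indices with $p_s^*=0$.

Suppose that all $L$ levels succeed. Each $kp^*_s$ is a nonnegative integer, so
$$\sum_{s\notin W}(1-kp^*_s)_+\le5LD.$$
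Since $2^L\ge2k$, we also have $kp^*_s\le(2^Lp^*_s-1)_+$, and thus $\sum_{s\in W}kp^*_s\le D$. Therefore $\operatorname{cost}_W(p^*)\le6LD$.

Every $p\in P$ satisfies
$$\|\min(1,kp)-\mathbf 1_{[m]\setminus W}\|_1\le\operatorname{cost}_W(p).$$
Applying this to $p^*$ and to the minimizer in line 10 shows that the added vector $z$ has $\|z-f_S\|_1\le12LD=d$.

In summary, with probability at least $e^{-4L-48\theta\lambda}$, a run either rejects or adds a vector within distance $d$ of $f_S$.

*All runs.* For a fixed $\Gamma$ the runs are independent. The probability that none rejects and some $f_S$ is farther than $d$ from $T$ is at most
$$e^{k\lambda}e^{-(k\lambda+3\Gamma)}=e^{-3\Gamma}.$$
Summed over $\Gamma$, this is less than $1/10$. By Hoeffding's inequality, $O(m^2)$ sign vectors make line 11 correct with probability at least $9/10$. So with probability at least $7/10$ none of these failures occurs, and we assume so.

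No call to `Peel` rejects once $\Gamma\ge1400LR_k$. The algorithm therefore returns in line 12, with $\Gamma<2800LR_k$. Let $U$ be its output.

*The output is an upper bound.* For each $f\in\mathcal F_k$, choose $z_f\in T$ with $\|f-z_f\|_1\le d$. The entries of $f-z_f$ lie in $[-1,1]$, so also $\|f-z_f\|_2^2\le d$. The first bound and Massart's inequality give
$$R_k\le R(T)+R(\{f-z_f:f\in\mathcal F_k\})\le R(T)+\min\{d,\sqrt{2dk\lambda}\}\le U.$$

*The output is not too large.* Lemma 4.2 gives $R(T)\le eR_k$. If $\Gamma\le\theta\lambda$, then $d=864L^2\Gamma$. Otherwise $\sqrt{2dk\lambda}=L\Gamma\sqrt{1728k/\theta}$. Since $\Gamma<2800LR_k$ and $R_k\ge1/2$, in both cases
$$U\le eR_k+1+\min\{d,\sqrt{2dk\lambda}\}=O\big(L^3+L^2\sqrt{k/\theta}\,\big)R_k .\qquad∎$$
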